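# A Lipschitz Solver for Well-Posed Linear Programs in Hilbert Space

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Renegar [13] showed that the feasible region of a linear program moves slowly with the data unless the program is nearly infeasible. An algorithm, however, returns a point rather than a region. We show that, for Hilbert norms, the point can be chosen to move just as slowly, up to an absolute factor.

We construct one map that assigns a feasible point to every normalized instance at positive distance from infeasibility. It is locally Lipschitz in the constraint operator and the right-hand side together, with a bound that involves neither the dimensions nor the cones. A second map does the same for $\varepsilon$-optimal points, for instances that are also at positive distance from dual infeasibility. Both bounds are best possible up to absolute factors. For finite-dimensional polyhedral programs with rational data, both maps can be evaluated to any number of bits in polynomial time, and no estimate of either distance has to be supplied.

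The main tool is a sequence of projections onto relaxed feasible regions, in which each step is relaxed by the sum of its own multiplier and those of the steps still to come.

Let $X,Y$ be real Hilbert spaces, identified with their duals. Let $C_X\subseteq X$ and $C_Y\subseteq Y$ be closed convex cones, with dual cones $C_X^*,C_Y^*$. The cones need not be pointed or have interior. An instance $d=(A,b,c)$, where $A:X\to Y$ is bounded and linear, is the program
$$\sup\ \langle c,x\rangle\quad\text{s.t.}\quad x\in F(A,b):=\{x\in C_X:\ b-Ax\in C_Y\}.$$
Its dual constraints are $y\in C_Y^*$ and $A^*y-c\in C_X^*$. Write $Feas(d)=F(A,b)$, let $val(d)$ be the optimal value, and put
$$Opt_\varepsilon(d):=\{x\in Feas(d):\ \langle c,x\rangle\ge val(d)-\varepsilon\}.$$

As in [13], $\|d\|:=\max\{\|A\|,\|b\|,\|c\|\}$, with the operator norm on $A$. Let $\rho_P(d)$ and $\rho_D(d)$ be the distances from $d$ to the primal infeasible and the dual infeasible instances. To avoid trivialities we assume $C_X\ne\{0\}$ and $C_Y\ne Y$. Both distances are then at most $\|d\|$. Finally, put
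$$m(d):=\max\{1,\ dist(0,Feas(d))\}.$$

In the theorems, all instances, perturbed ones included, are normalized to have norm at most 1. The letter $C$ denotes an absolute constant.

**Theorem 1.1** *Assume $X,Y$ are Hilbert spaces and $C_X,C_Y$ are closed. There is a map $\Phi(d,x)$, defined for $\rho_P(d)>0$ and $x\in X$, with the following properties.*

*(1) $\Phi(d,x)\in Feas(d)$ and $\|\Phi(d,x)-x\|\le 2\,dist(x,Feas(d))$.*

*(2) $\|\Phi(d,x)-\Phi(d,x')\|\le 5\|x-x'\|$.*

*(3) If $\Delta d=(\Delta A,\Delta b,\Delta c)$ satisfies $\|\Delta d\|\le\rho_P(d)/2$, then, with $\ell:=m(d)+\|x\|$,*
$$\|\Phi(d+\Delta d,x)-\Phi(d,x)\|\le C\,\frac{\ell}{m(d)}\cdot\frac{\|\Delta b\|+\ell\,\|\Delta A\|}{\rho_P(d)}.$$

*For each $0<\varepsilon\le1$ there is a map $\Psi_\varepsilon(d)$, defined when $s:=\rho_P(d)>0$ and $t:=\rho_D(d)>0$, with the following properties.*

*(4) $\Psi_\varepsilon(d)\in Opt_\varepsilon(d)$.*

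*(5) If $\|\Delta d\|\le\min\{s,t\}/2$, then*
$$\|\Psi_\varepsilon(d+\Delta d)-\Psi_\varepsilon(d)\|\le\frac C\varepsilon\left(\frac1{s^3t^2}+\frac1{st^3}\right)\|\Delta d\|.$$

**Theorem 1.2** *Assume $X,Y$ are coordinate spaces with the Euclidean norm, the cones are given by rational linear inequalities, and $d,x,\varepsilon$ are rational and satisfy the hypotheses of Theorem 1.1. Given a positive integer $q$, a deterministic algorithm finds a rational point of $Feas(d)$ within $2^{-q}$ of $\Phi(d,x)$, in time polynomial in $q$ and the bit length of the input. The same holds for $Opt_\varepsilon(d)$ and $\Psi_\varepsilon(d)$.*

Take $x(d):=\Phi(d,0)$. Its norm is at most twice the least possible, and (3) gives
$$\|x(d+\Delta d)-x(d)\|\le C\,\frac{\|\Delta b\|+\|\Delta A\|\max\{1,\|x(d)\|\}}{\rho_P(d)}.\tag{1.1}$$
This has the form of the classical bound for linear equations. The bound in [13] for the distance from an arbitrary feasible point $x'$ to a perturbed region has a further factor $\max\{1,\|x'\|\}$. For small perturbations that bound is recovered, up to a constant, by taking $x=x'$ in (3).

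Section 6 shows that (3) and (5) cannot be improved except in the value of $C$. Thus, when the two distances are comparable, the worst-case sensitivity of nearly optimal solutions is of fifth order in their inverse. That of the optimal value is of third order [13].

The bounds in [13] were meant for a complexity theory in which an algorithm sees only approximations to the data [14]. They guarantee that an answer computed from good data is near *some* feasible point. With (1.1), the answers computed from all sufficiently good approximations are near the *same* feasible point, with error proportional to the error in the data.

Bounds for feasible regions go back to Hoffman [4] and Robinson [16]. Choosing a point is harder. The nearest feasible point is not Lipschitz in $(A,b)$, even for four strictly feasible inequalities in four variables [17]; see [11] for the consequences in feedback control. The remedy in [1] starts from a Lipschitz feasible point, which is either assumed or taken to be the analytic center or the Steiner point.

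The Steiner point gives Lipschitz selections and parametrizations in $\mathbf R^n$ [2, Chapter 9], but its constant grows like $\sqrt n$. In infinite dimensions, no rule choosing a point from every bounded closed convex set is Lipschitz for the Hausdorff metric [12]. General selection theorems give continuity, with pointwise Lipschitz bounds on a dense set [10]. In our problem the graph of $Feas$ is not convex once $A$ varies, and the operator norm is far from a Hilbert norm. We know of no earlier construction with the properties in Theorems 1.1 and 1.2.

Several ingredients are borrowed. Our projection scheme resembles the proximal method of multipliers [18], which runs forward only. The cancellation in (2.3) is the one used for monotone forward-backward equations [5]. The convexity argument for (3.2) is Robinson's [16], and Lemma 3.2 is Renegar's [15].

In Sections 2 and 3 the data are not assumed to be normalized. Constants hidden by $O(\cdot)$ are absolute.

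## 2 A Variational Inequality

In this section we construct a map that obeys a Lipschitz estimate for all data, feasible or not. The next section shows when its value is feasible.

Fix $K\ge1$ and data $(A,b,x_0)$ with $x_0\in X$. For $w=(x_k,y_k)_{k=1}^K\in(X\times Y)^K$ put
$$b_k:=b+y_k+\dots+y_K,\qquad b_{K+1}:=b,$$
$$H(w):=\big(x_k-x_{k-1}+A^*y_k,\ \ b_k-Ax_k\big)_{k=1}^K.$$
Given a nonempty closed convex set $Q$, call $w\in Q$ a *solution over $Q$* if
$$\langle H(w),\tilde w-w\rangle\ge0\quad\text{for all }\tilde w\in Q.\tag{2.1}$$

Let primes refer to a second set of data and a second sequence. Put $E:=A-A'$ and $x'_{K+1}:=x'_K$, and define
$$\xi_k:=x_k-x_k'\quad(0\le k\le K),\qquad z_k:=b_k-b_k'-Ex_k'\quad(1\le k\le K+1),$$
$$N^2:=\|\xi_K\|^2+\|z_1\|^2+\sum_{k=1}^K\big(\|\xi_k-\xi_{k-1}\|^2+\|z_k-z_{k+1}\|^2\big).\tag{2.2}$$

The $k$th component of $H(w)-H'(w')$ is
$$\big(\xi_k-\xi_{k-1}+A^*(y_k-y'_k)+E^*y_k',\ \ z_k-A\xi_k\big).$$
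When this is paired with $(\xi_k,y_k-y_k')$, the two terms containing $A$ cancel. Also
$$y_k-y_k'=z_k-z_{k+1}+E(x'_k-x'_{k+1}).$$
Using $2\langle u-v,u\rangle=\|u\|^2-\|v\|^2+\|u-v\|^2$ and summing, we obtain
$$\begin{aligned}2\langle H(w)-H'(w'),w-w'\rangle={}&N^2-\|\xi_0\|^2-\|z_{K+1}\|^2\\&+2\sum_{k=1}^K\big(\langle E^*y_k',\xi_k\rangle+\langle E(x_k'-x'_{k+1}),z_k\rangle\big).\end{aligned}\tag{2.3}$$

**Lemma 2.1** *For any data there is exactly one solution over $Q$. If $w,w'$ are the solutions over the same $Q$ for two sets of data, then*
$$N\le\|\xi_0\|+\|z_{K+1}\|+2e,\qquad e:=\|E\|\sum_{k=1}^K\sqrt k\,\big(\|y_k'\|+\|x'_{k+1}-x'_k\|\big).$$

**Proof.** When the data coincide, the right side of (2.3) is $N^2$. Since then $\xi_0=0$ and $z_k-z_{k+1}=y_k-y_k'$, this dominates a positive multiple of $\|w-w'\|^2$. So $H$ is continuous, affine and strongly monotone. Stampacchia's theorem [6, Chapter II] gives existence and uniqueness.

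For two sets of data, adding the two inequalities (2.1) shows that the left side of (2.3) is at most zero. Put $a:=\|\xi_0\|+\|z_{K+1}\|$. By (2.2) and the Cauchy–Schwarz inequality,
$$\|\xi_k\|\le a+\sqrt k\,N,\qquad \|z_k\|\le\|z_1\|+\sum_{j<k}\|z_j-z_{j+1}\|\le\sqrt k\,N.$$
Hence $N^2-a^2\le2e(N+a)$, and so $N\le a+2e$. $\square$

We use two choices of $Q$. The first is the cone $P:=(C_X\times C_Y^*)^K$. The second, for $R>0$, is
$$Q_R:=\{w\in P:\ \|y_k\|\le4^{1-k}R\ \ (1\le k\le K),\quad \|x_{k+1}-x_k\|\le4^{-k}R\ \ (1\le k<K)\}.$$
Neither set depends on the data. If $x_0\in F(A,b)$, then the constant sequence $(x_k,y_k)=(x_0,0)$ is the solution over both sets, since each component of $H(w)$ is $(0,b-Ax_0)$.

Let $T_{R,K}(A,b,x_0)$ be the last point $x_K$ of the solution over $Q_R$.

**Proposition 2.2** *The limit $T_R:=\lim_{K\to\infty}T_{R,K}$ exists for all data, and has the following properties.*

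*(1) If $x_0\in F(A,b)$, then $T_R(A,b,x_0)=x_0$.*

*(2) If $x=T_R(A,b,x_0)$ and $x'=T_R(A',b',x_0')$, then*
$$\|x-x'\|\le\|x_0-x_0'\|+\|b-b'-(A-A')x'\|+5R\|A-A'\|.$$

*(3) $\|T_R-T_{R,K}\|\le2^{1-K}M$, where $M^2:=2R\big(\|b\|+\|A\|(\|x_0\|+\|b\|)\big)$.*

**Proof.** We have just seen (1) for finite $K$. Over $Q_R$,
$$2e\le2R\|E\|\sum_{k\ge1}k\,(4^{1-k}+4^{-k})=\tfrac{40}9R\|E\|,$$
so Lemma 2.1 gives (2) for finite $K$. It remains to prove convergence at the rate (3).

The solution for the data $(A,0,0)$ is zero. Comparing with it gives
$$\|x_K\|\le\|x_0\|+\|b\|,\qquad\|x_1-x_0\|\le\|x_0\|+\|b\|.\tag{2.4}$$

Let $w$ and $w'$ be the solutions of lengths $K$ and $K+1$ for the same data. Extend $w$ to a sequence $\bar w$ by appending $(x_K,0)$. Then $\bar w\in Q_R$, and $H(\bar w)$ is $H(w)$ followed by $(0,b-Ax_K)$. The first $K$ components of $w'$ are admissible in (2.1) for $w$, so
$$\langle H(\bar w),w'-\bar w\rangle\ge\langle b-Ax_K,y'_{K+1}\rangle\ge-4^{-K}M^2/2.$$
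Adding $\langle H(w'),\bar w-w'\rangle\ge0$ and using (2.3) gives $\|x_K-x'_{K+1}\|\le2^{-K}M$. Now sum over $K$. $\square$

## 3 Feasibility

We first show that $T_R$ is exactly feasible if all nearby right-hand sides admit nearby solutions. We then relate that hypothesis to $\rho_P$.

**Proposition 3.1** *Let $0<r\le R$. Assume that $F(A,\tilde b)$ contains a point within $r$ of $x_0$ whenever $\|\tilde b-b\|\le9r$. Then $T_R(A,b,x_0)\in F(A,b)$.*

**Proof.** Fix $K$ and let $w$ be the solution over $P$. We will show that $w\in Q_R$.

Since $P$ is a product of closed cones, (2.1) says that
$$\nu_k:=x_k-x_{k-1}+A^*y_k\in C_X^*,\qquad b_k-Ax_k\in C_Y,\qquad\langle\nu_k,x_k\rangle=\langle y_k,b_k-Ax_k\rangle=0.$$
Thus $x_k\in F(A,b_k)$. Moreover, whenever $\tilde x\in F(A,\tilde b)$,
$$\langle x_k-x_{k-1},\tilde x-x_k\rangle+\langle y_k,\tilde b-b_k\rangle=\langle\nu_k,\tilde x\rangle+\langle y_k,\tilde b-A\tilde x\rangle\ge0.\tag{3.1}$$
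Taking $\tilde b=b_k$ shows that $x_k$ is the point of $F(A,b_k)$ nearest to $x_{k-1}$.

Next we claim that
$$x\in F(A,u),\quad\|x-x_0\|\le2r,\quad\|u'-b\|\le3r\quad\Longrightarrow\quad dist(x,F(A,u'))\le\tfrac12\|u-u'\|.\tag{3.2}$$
We may assume $h:=\|u-u'\|>0$. Put $u'':=u'+6r(u'-u)/h$, and choose $x''\in F(A,u'')$ within $r$ of $x_0$. With $\lambda:=h/(h+6r)$ we have $u'=(1-\lambda)u+\lambda u''$. So $(1-\lambda)x+\lambda x''$ lies in $F(A,u')$, at distance at most $3r\lambda\le h/2$ from $x$. This proves (3.2).

Apply Lemma 2.1 to $w$ and to the constant solution that starts from a point of $F(A,b)$ within $r$ of $x_0$. It gives $N\le r$. Hence
$$\|x_1-x_0\|\le r,\qquad\|b_1-b\|\le r,\qquad\|y_k\|\le r\ \text{ for all }k.$$

We now prove by induction that
$$\|x_k-x_{k-1}\|\le4^{1-k}r,\qquad\|y_k\|\le\tfrac12\,4^{1-k}r.\tag{3.3}$$
Suppose the first inequality is known up to $k$ and the second up to $k-1$. Then $\|x_k-x_0\|\le2r$ and
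$$\|b_{k+1}-b\|\le\|b_1-b\|+\sum_{j<k}\|y_j\|+\|y_k\|\le3r.$$
Since $b_{k+1}=b_k-y_k$, (3.2) provides $\tilde x\in F(A,b_{k+1})$ with $\|\tilde x-x_k\|\le\|y_k\|/2$. Substituting in (3.1) gives
$$\|y_k\|^2\le\tfrac12\|x_k-x_{k-1}\|\,\|y_k\|,$$
which yields the second inequality for $k$. If $k<K$, the nearest point property gives $\|x_{k+1}-x_k\|\le\|y_k\|/2\le4^{-k}r$. This completes the induction.

By (3.3), $w\in Q_R$, so $w$ is also the solution over $Q_R$. Thus $T_{R,K}(A,b,x_0)\in F(A,b+y_K)$ with $\|y_K\|\le4^{1-K}r$. Let $K\to\infty$ and use the closedness of the cones. $\square$

The next lemma is known [15]. We include its short proof.

**Lemma 3.2** *Assume $\rho:=\rho_P(d)>0$. For every $u\in Y$ there are $x_u\in C_X$ and $\tau_u\ge0$ such that*
$$u+\tau_ub-Ax_u\in C_Y,\qquad\|x_u\|+\tau_u\le\|u\|/\rho.$$

**Proof.** The set
$$G:=\{Ax-\tau b:\ x\in C_X,\ \tau\ge0,\ \|x\|+\tau\le1\}+C_Y$$
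is convex. It is closed because its first summand is weakly compact. By homogeneity it suffices to show that $G$ contains every $u$ with $\|u\|<\rho$.

Otherwise there is a unit vector $y$ with $\langle y,g\rangle\ge-\|u\|$ for all $g\in G$. Then $y\in C_Y^*$, $\langle y,b\rangle\le\|u\|$, and $\langle A^*y,x\rangle\ge-\|u\|\|x\|$ on $C_X$. Let $p$ be the projection of $-A^*y$ on $C_X$. Then $A^*y+p\in C_X^*$ and $\|p\|^2=-\langle A^*y,p\rangle\le\|u\|\|p\|$.

Choose $\|u\|<\theta<\rho$, and put $\tilde A:=A+\langle p,\cdot\rangle y$ and $\tilde b:=b-\theta y$. We have $\langle y,\tilde b-\tilde Ax\rangle<0$ for all $x\in C_X$. So $(\tilde A,\tilde b,c)$ is infeasible and lies within $\theta$ of $d$, a contradiction. $\square$

Adding inclusions gives two ways to use the lemma:
$$x\in F(A,b),\ \ \tau_u\le1\quad\Longrightarrow\quad x_u+(1-\tau_u)x\in F(A,b+u),\tag{3.4}$$
$$x\in F(A,b-u)\quad\Longrightarrow\quad(x+x_u)/(1+\tau_u)\in F(A,b).\tag{3.5}$$

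**Lemma 3.3** *Assume $\rho:=\rho_P(d)>0$ and put $m:=m(d)$.*

*(1) If $\|u\|\le\rho m/2$, then $F(A,b+u)$ contains a point of norm at most $2m$.*

*(2) If $d'=d+\Delta d$ and $\rho_P(d')>0$, then $m(d')\le m+(\|\Delta b\|+m\|\Delta A\|)/\rho_P(d')$.*

**Proof.** Let $\bar x$ be the least-norm point of $Feas(d)$.

For (1), apply Lemma 3.2 to $u$ and $-u$. Adding the inclusions gives $x_u+x_{-u}\in F(A,(\tau_u+\tau_{-u})b)$, and hence
$$(\tau_u+\tau_{-u})\|\bar x\|\le\|x_u+x_{-u}\|\le m.$$
If $m=\|\bar x\|$, this gives $\tau_u\le1$. If $m=1$, then $\tau_u\le\|u\|/\rho\le1/2$. In either case apply (3.4) to $\bar x$.

For (2), note that $\bar x\in F(A',b'-u)$ with $u:=\Delta b-(\Delta A)\bar x$, and apply (3.5) to $d'$. $\square$

## 4 Proof of Theorem 1.1

Multiplying $(A,b)$ by a large number leaves the feasible region unchanged and eventually makes Proposition 3.1 applicable. It also multiplies the sensitivity of $T_R$ to the data. We apply $T_R$ at the scales $1,2,4,\dots$ in succession. Once a stage produces a feasible point, all later stages leave it fixed, so they contribute nothing to the sensitivity. This is why the right scale need not be known.

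If points $U_R$ are given for all sufficiently large powers of two $R$, we write $U_\sigma$ for their piecewise linear interpolation at a real number $\sigma$. We also use the fact that a function on an interval is $L$-Lipschitz if the upper limit of the norms of its difference quotients is at most $L$ at every point. It therefore suffices to compare each argument with those sufficiently near it.

**Assertions (1)–(3).** Fix $(d,x)$, and write $\rho=\rho_P(d)$, $m=m(d)$ and $\ell=m+\|x\|$. For a power of two $R\ge4\ell$ define
$$x^0:=x,\qquad x^{j+1}:=T_R(2^jA,\,2^jb,\,x^j).$$
Let $\bar x$ be the feasible point nearest to $x$. Both $\|\bar x\|$ and $\|x-\bar x\|$ are at most $\ell$. By Proposition 2.2, each stage is nonexpansive and fixes $Feas(d)$ pointwise. Hence
$$\|x^j-\bar x\|\le\|x-\bar x\|,\qquad\|x^j\|\le2\ell.\tag{4.1}$$

Suppose $2^j\ge72\ell/(\rho m)$. A perturbation of $2^jb$ of norm at most $36\ell$ corresponds to a perturbation of $b$ of norm at most $\rho m/2$. By Lemma 3.3(1) and (4.1), Proposition 3.1 applies with $r=4\ell$. So $x^{j+1}$ is feasible, and the sequence is constant from then on. Call its final value $U_R(d,x)$, and define
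$$\Phi(d,x):=U_{16\ell}(d,x).$$
Assertion (1) follows from (4.1) and convexity.

Let $(d',x')$ be sufficiently near $(d,x)$, with $d'=d+\Delta d$. By Lemma 3.3(2), applied in both directions, $m$ is continuous and
$$|\ell'-\ell|\le\|x'-x\|+O\big((\|\Delta b\|+m\|\Delta A\|)/\rho\big).\tag{4.2}$$
The powers of two used to interpolate at $16\ell$ and $16\ell'$ lie in $[8\ell,32\ell]$, so they are admissible for both arguments.

Choose $J$ with $73\ell/(\rho m)\le2^J<146\ell/(\rho m)$. Both sequences are constant from the index $J+1$ on. Summing Proposition 2.2(2) over $j\le J$ gives
$$\|U_R(d',x')-U_R(d,x)\|\le\|x'-x\|+2^{J+1}\big(\|\Delta b\|+(2\ell'+5R)\|\Delta A\|\big).$$

By (4.1), $\|U_{2R}(d,x)-U_R(d,x)\|\le2\ell$. So the interpolant has slope at most $1/4$ between $16\ell$ and $16\ell'$, and the change in $\sigma$ costs at most $4|\ell'-\ell|$. Together with (4.2), this gives
$$\|\Phi(d',x')-\Phi(d,x)\|\le5\|x'-x\|+O\Big(\frac\ell m\cdot\frac{\|\Delta b\|+\ell\|\Delta A\|}\rho\Big).$$

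This proves (2). For (3), consider the segment from $d$ to $d+\Delta d$, where now $\|\Delta d\|\le\rho/2$. Along it $\rho_P\ge\rho/2$, and Lemma 3.3(2) shows that $m(\cdot)$ stays in $[m/2,3m]$. The local bound therefore holds uniformly along the segment, up to an absolute factor.

**Assertions (4) and (5).** Put
$$v:=val(d),\qquad S:=\frac{\max\{1,v\}}s,\qquad B:=\frac{\max\{1,-v\}}t.$$
We use three facts about normalized instances with $s,t>0$, from [13, Theorem 1.1(3), Propositions 3.5 and 3.10]:

- $-1/s\le v\le1/t$.
- Optimal solutions exist and have norm at most $B$.
- For a second such instance, $v'-v\le3SB'\|d'-d\|$.

Considering the two signs of $v$, we get
$$SB^2\le\frac1{s^3t^2}+\frac1{st^3}.\tag{4.3}$$
Also, $v,S,B$ are continuous, and $|v'-v|=O(SB\delta)$ for $d'$ near $d$, where $\delta:=\|d'-d\|$.

Let $\bar x$ be the least-norm point of $Opt_{\varepsilon/4}(d)$, and put $\mu:=\max\{1,\|\bar x\|\}\le B$. We claim that for $d'$ near $d$,
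$$|\mu'-\mu|=O(SB^2\delta/\varepsilon).\tag{4.4}$$
Indeed, $\bar x\in F(A',b'-u)$ for some $u$ with $\|u\|\le2\mu\delta$. By (3.5) for $d'$, the point $\tilde x:=(\bar x+x_u)/(1+\tau_u)$ is feasible for $d'$. It satisfies $\|\tilde x\|\le\mu+O(SB\delta)$ and
$$\langle c',\tilde x\rangle\ge\langle c',\bar x\rangle-(\|x_u\|+\tau_u)\max\{1,\langle c',\bar x\rangle\}\ge v'-\varepsilon/4-O(SB\delta).$$
Moving a fraction $O(SB\delta/\varepsilon)$ of the way from $\tilde x$ to an optimal solution of $d'$ gives a point of $Opt_{\varepsilon/4}(d')$. This bounds $\mu'-\mu$. Interchanging the instances proves (4.4).

We carry the objective in an extra free variable $p$, so that $v$ enters only through the starting point. Work in $X\times\mathbf R$ and $Y\times\mathbf R$, with the cones $C_X\times\mathbf R$ and $C_Y\times\mathbf R_+$. For a power of two $R\ge\mu$ put $\kappa:=4R/\varepsilon$ and
$$\hat A_j(x,p):=\big(2^j\kappa Ax,\ 50(p-\kappa\langle c,x\rangle)\big),\qquad\hat b_j:=(2^j\kappa b,\,0).$$
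All these systems have the feasible region
$$\hat F=\{(x,p):\ x\in Feas(d),\ p\le\kappa\langle c,x\rangle\}.$$
Define
$$\zeta^0:=(0,\kappa v),\qquad\zeta^{j+1}:=T_{4R}(\hat A_j,\hat b_j,\zeta^j).$$
The point $\bar\zeta:=(\bar x,\kappa v-R)$ lies in $\hat F$ and is within $2R$ of $\zeta^0$. Hence every $\zeta^j$ is within $2R$ of $\bar\zeta$, and its $X$-component has norm at most $3R$.

Suppose $2^j\ge144S$. We check the hypothesis of Proposition 3.1 with $r=4R$. A right-hand side within $36R$ of $\hat b_j$ has the form $(2^j\kappa(b+u),\theta)$, with $\|u\|\le\varepsilon/(16S)$ and $\theta\ge-36R$. Lemma 3.2 for $d$ gives
$$\|x_u\|+\tau_u\le\frac{\varepsilon}{16\max\{1,v\}}.$$
By (3.4), $\tilde x:=x_u+(1-\tau_u)\bar x$ lies in $F(A,b+u)$. Since $\langle c,\bar x\rangle\le v$, it satisfies
$$\|\tilde x-\bar x\|\le R/16,\qquad\kappa\langle c,\tilde x\rangle\ge\kappa\langle c,\bar x\rangle-R/4\ge\kappa v-5R/4.$$
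So $(\tilde x,\kappa v-2R)$ solves the perturbed system, because $50\cdot\frac34R\ge36R$. This point is within $2R$ of $\bar\zeta$, and hence within $4R$ of $\zeta^j$, as required.

The sequence is therefore eventually constant, at a point $(x,p)\in\hat F$ with $p\ge\kappa v-3R$. Thus $V_R(d):=x$ lies in $Opt_\varepsilon(d)$. Define
$$\Psi_\varepsilon(d):=V_{4\mu}(d).$$
Assertion (4) follows by convexity.

For $d'$ near $d$, the powers of two involved lie in $[2\mu,8\mu]$. Both sequences are constant from the index $J+1$ on, where $145S\le2^J<290S$. The operator $\hat A_j'-\hat A_j$ has norm at most $(2^j+50)\kappa\delta$, and it acts only on the $X$-component. Summing Proposition 2.2(2) gives
$$\|V_R(d')-V_R(d)\|\le\kappa|v'-v|+O(2^J\kappa R\delta)=O(SB^2\delta/\varepsilon).$$
Since $\|V_R\|\le3R$, the interpolant has slope at most 9. By (4.4), we conclude that
$$\|\Psi_\varepsilon(d')-\Psi_\varepsilon(d)\|=O(SB^2\delta/\varepsilon).$$
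Along the segment in (5), neither distance falls below half its initial value. So (5) follows from (4.3). $\square$

## 5 Proof of Theorem 1.2

We first approximate $T_R$ for rational data. By Proposition 2.2(3), it suffices to approximate $T_{R,K}$ for a polynomially bounded $K$.

Let $w^*$ be the solution over $Q_R$. By (2.4), we may add a rational bound on $\|x_1\|$ without losing $w^*$. This gives a compact convex set $Q$. Consider
$$\gamma(w):=\max_{\tilde w\in Q}\langle H(w),w-\tilde w\rangle.$$
This function is convex, being the sum of the convex quadratic $\langle H(w),w\rangle$ and a maximum of affine functions. We have $\gamma(w^*)=0$. For $w\in Q$, (2.1) and (2.3) give
$$\gamma(w)\ge\langle H(w)-H(w^*),w-w^*\rangle\ge\tfrac12\|x_K-x_K^*\|^2.$$
It therefore suffices to minimize $\gamma$ approximately.

By [3, Theorem 4.3.13], a convex function that can be evaluated to any number of bits in polynomial time can be minimized to any number of bits in polynomial time. The domain must be a convex body with a polynomial-time membership test and known inscribed and circumscribed balls.

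Linear programming supplies the linear hulls of $C_X$ and $C_Y^*$, a relative interior point of each, and membership tests. A sufficiently small constant sequence built from these points is the center of a ball in $Q$, relative to the linear hull of $P$. Its radius has polynomial bit length. We apply the cited theorem once to evaluate $\gamma$ and once to minimize it.

Next we bound the number of stages. Farkas' lemma and the perturbation in the proof of Lemma 3.2 give
$$\rho_P(d)=\min_{y\in C_Y^*,\ \|y\|=1}\ \max\{dist(A^*y,C_X^*),\ \langle y,b\rangle\}.$$
Replacing Euclidean norms by maximum norms changes this quantity by at most a polynomial factor. It then becomes the least of $2\dim Y$ optimal values of rational linear programs. So if $\rho_P(d)>0$, then $\log(1/\rho_P(d))$ is bounded by a fixed polynomial in the input length. The same is true of $\log S$. Hence the sequences of Section 4 are constant after a polynomial number of stages, known in advance. Each stage is nonexpansive in its starting point, so the errors of the stages merely add.

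The number $v$ is found by linear programming, and $m^2$ and $\mu^2$ by convex quadratic programming, which takes polynomial time [7]. The interpolants have bounded slope, so approximating $\ell$ and $\mu$ suffices. Finally, project the computed point on $Feas(d)$ or $Opt_\varepsilon(d)$, again by [7]. This gives a rational point of that set and does not increase the error. $\square$

## 6 Examples

The first two lemmas show that assertions (3) and (5) of Theorem 1.1 are sharp up to absolute factors. The second adapts the examples in [13, Section 5].

**Lemma 6.1** *Let $L\ge m\ge1$ and $0<\rho m\le1/2$. Let $d$ have objective zero and the constraints*
$$(\rho m/L)\,x_1\le\rho m,\qquad\rho x_2=\rho m,\qquad x_1\ge0.$$
*Then $m(d)=m$ and $\rho/8\le\rho_P(d)\le\rho$. For any map satisfying Theorem 1.1(1), each term in (3) is needed, up to an absolute factor, both at $x=0$ and at $x=(L,m)$.*

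**Proof.** The least-norm feasible point is $(0,m)$. Deleting the coefficient of $x_2$ makes the system infeasible. After any perturbation of size at most $\rho/8$, the equation has a solution with $x_1=0$ and $|x_2|\le9m/7$, and this solution satisfies the inequality.

Changing the right-hand side or the coefficient of the equation by a small $h$ moves $x_2$ by $h/\rho$ or $hm/\rho+o(h)$, respectively. This settles $x=0$.

The point $(L,m)$ is feasible, so the map fixes it. Lowering the right-hand side or raising the coefficient of the inequality by $h$ forces it to move by at least $hL/(\rho m)$ or $hL^2/(\rho m)+o(h)$, respectively. Here $\ell\le3L$. $\square$

**Lemma 6.2** *Let $0<s,t\le1/3$ and $0<\varepsilon\le1/36$. There are distinct normalized instances $d_1,d_2$, in at most three variables, with $\rho_P(d_i)\ge s$, $\rho_D(d_i)\ge t$ and $\|d_1-d_2\|\le\min\{s,t\}/2$, such that*
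$$\|x-x'\|\ge\frac{10^{-4}}\varepsilon\left(\frac1{s^3t^2}+\frac1{st^3}\right)\|d_1-d_2\|$$
*for all $x\in Opt_\varepsilon(d_1)$ and $x'\in Opt_\varepsilon(d_2)$.*

**Proof.** Put $\alpha=3s$, $\beta=3t$ and $\eta=3\varepsilon$. We give two pairs of instances, indexed by $i=1,2$, each of norm at most 3. At the end we divide the data by 3.

For the first pair let $h:=4\alpha\beta^2\eta$ and consider
$$\max\ x_1+x_2\quad\text{s.t.}\quad\alpha\beta(x_1+x_2)+hx_i\le\alpha,\quad\beta(x_1+x_2)\le1,\quad x\ge0.$$
The origin stays feasible while $b\ge0$, so $\rho_P\ge\alpha$. The dual stays feasible while the second row is positive, so $\rho_D\ge\beta$. The optimal value is $1/\beta$.

An $\eta$-optimal point has $hx_i\le\alpha\beta\eta$. So $x_i\le1/(4\beta)$, and the other coordinate is at least $1/(2\beta)$. The two $\eta$-optimal sets are therefore at least $\sqrt2/(4\beta)$ apart, while the instances are $\sqrt2h$ apart. After the division by 3, the ratio is at least $1/(1296\,st^3\varepsilon)$.

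For the second pair let $h:=4\alpha^2\beta\eta$ and consider
$$\max\ -\beta(x_1+x_2)-2x_3\quad\text{s.t.}\quad-\alpha\beta(x_1+x_2)+hx_i-\alpha x_3\le-1,\quad x\ge0.$$
The coefficient of $x_3$ gives $\rho_P\ge\alpha$. The zero multiplier stays dual feasible while $c\le0$, so $\rho_D\ge\beta$. At a feasible point the objective is at most $-1/\alpha-hx_i/\alpha-x_3$, and the value $-1/\alpha$ is attained.

An $\eta$-optimal point thus has $x_i\le1/(4\alpha\beta)$ and $x_3\le\eta$. Its remaining coordinate is then at least $1/(2\alpha\beta)$. After the division by 3, the ratio is at least $1/(3888\,s^3t^2\varepsilon)$.

In both cases $\sqrt2h/3\le\min\{s,t\}/2$. Take the pair with the larger ratio. $\square$

Finally, the assumption on $X$ cannot be weakened to reflexivity, which is what [13] requires.

**Lemma 6.3** *Let $X$ be a reflexive Banach space, $Y=\mathbf R$ and $C_Y=\mathbf R_+$. Assume that for every closed cone $C_X$ some map satisfies assertions (1) and (2) of Theorem 1.1, with any constants in place of 2 and 5. Then $X$ is isomorphic to a Hilbert space.*

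**Proof.** Take $d=(0,1,0)$, and let $C_X$ be any nonzero closed subspace. Then $\rho_P(d)=1$, and $\Phi(d,\cdot)$ is a Lipschitz retraction onto $C_X$. A reflexive subspace that is a Lipschitz retract is linearly complemented [8]. A Banach space in which every closed subspace is complemented is isomorphic to a Hilbert space [9]. $\square$

We have not determined which norms on $Y$, other than Hilbert norms, allow the same conclusions.
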